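# Moreau-Yosida regularization with isolated contact points: a lower error bound on all quasi-uniform meshes and the best parameter adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear finite elements for the Moreau-Yosida regularization of a linear-quadratic elliptic control problem in dimension $d=2,3$ are studied. The state constraint is assumed to be strongly active at finitely many nondegenerate interior points, near which the controls act smoothly and steer the state and its gradient independently. On every sufficiently fine quasi-uniform mesh, the largest control error over any small ball of desired states is shown to be at least a multiple of
$$\gamma^{-\frac{2}{d+2}}+h\min\big(1,h\gamma^{\frac1{d+2}}\big)^{\frac{d+3}{2}},$$
where $h$ is the mesh size and $\gamma$ the regularization parameter. Locally periodic meshes attain this bound. Hence the best order of an a priori parameter adjustment is $14/9$ for $d=2$ and $8/5$ for $d=3$, and increasing $\gamma$ further reduces the order to one. Lumping the penalty term lowers the best orders to $10/7$ and $3/2$, the last being attained up to a logarithm.

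**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30, 90C34, 11K38

**Keywords:** Elliptic optimal control, state constraints, Moreau-Yosida regularization, lower bounds, irregularities of distribution.

## 1 Introduction

This paper concerns the choice of the parameter $\gamma$ when a state constrained control problem is relaxed by Moreau-Yosida regularization [6] and then discretized. Hintermüller and Hinze [5] estimate the regularization and discretization errors separately and increase $\gamma$ until the two bounds balance. In that picture the overall error levels off, and a larger $\gamma$ only costs work. We ask which order can be reached by any coupling of $\gamma$ to the mesh, and we answer this for problems with isolated contact points.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded smooth domain or a convex polytope, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Write $\mathcal G$ for the solution operator of $A=-\Delta+1$ with homogeneous Neumann conditions. Given a Hilbert space $U$ and a bounded linear operator $B:U\to L^2(\Omega)$, put $S=\mathcal GB$. For $\alpha>0$, $y_0\in L^2(\Omega)$ and $b\in W^{3,\infty}(\Omega)$, let $u$ solve
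$$\min_{w\in U}\ J(w)=\tfrac12\|Sw-y_0\|^2+\tfrac\alpha2\|w\|_U^2\quad\text{subject to } Sw\le b\text{ in }\Omega. \tag{1.1}$$

A *mesh* is a conforming simplicial triangulation, curved at the boundary if necessary, whose elements have diameter at most $h$ and contain a ball of radius $c_0h$. The constant $c_0>0$ is fixed. Let $\mathcal G_h$ be the Galerkin approximation of $\mathcal G$ by continuous linear elements, $S_h=\mathcal G_hB$, and $I_h$ the nodal interpolation. Let $J_h$ be $J$ with $S_h$ in place of $S$. For $\gamma\ge1$, let $u_h^\gamma$ solve
$$\min_{w\in U}\ J_h(w)+\frac\gamma2\int_{\bar\Omega}\big((S_hw-I_hb)^+\big)^2\,d\nu_h . \tag{1.2}$$
We treat two measures $\nu_h$ and attach an exponent $\kappa$ to each:

- **(E)** Exact integration: $\nu_h$ is Lebesgue measure, and $\kappa=\frac{d+3}2$.
- **(L)** Lumping: every element $T$ gives the mass $|T|/(d+1)$ to each of its vertices, and $\kappa=\frac{d+1}2$.

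Case (E) is the scheme analyzed in [5], with zero shift parameter. The computations in [5] use a lumping technique. By $u_h^\infty$ we denote the minimizer of $J_h$ subject to $S_hw\le I_hb$ on $\operatorname{supp}\nu_h$.

The following is assumed throughout for a reference datum $\bar y_0$ with solution $\bar u$.

**Assumption 1.1.**

(a) There is an open set $D\Subset\Omega$ with $\|Sw\|_{W^{3,\infty}(D)}\le C\|Sw\|$ for all $w\in U$.

(b) The set $\{x\in\bar\Omega:S\bar u(x)=b(x)\}$ consists of $N\ge1$ points $\bar x_j\in D$, at which the Hessian of $S\bar u-b$ is negative definite.

(c) The map $w\mapsto(Sw(\bar x_j),\nabla Sw(\bar x_j))_{j=1}^N$ is onto $\mathbb R^{N(d+1)}$.

(d) The Lagrange multiplier $\sum_j\bar m_j\delta_{\bar x_j}$ satisfies $\bar m_j>0$ for all $j$.

Conditions (b) and (c) provide a Slater point, so the multiplier exists [2]. By interior regularity, (a) holds if the restrictions of the functions $Bw$ to a neighborhood of $\bar D$ form a finite-dimensional space of smooth functions. This covers finitely many smooth actuators, as well as distributed controls supported away from $\bar D$. An example with smooth data and constant $b$ is given in Section 4.

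Let us recall what is known. For general $B$, the discretization error is $O(h^{1-d/4})$ uniformly in $\gamma$ [5]; see also [3]. For states bounded in $C^2$, Hintermüller, Schiela and Wollner [7] bound the constraint violation by $C\gamma^{-2/(d+2)}$ and the regularization error of the control by $C\gamma^{-1/(d+2)}$. For $\gamma=\infty$, finitely many controls and isolated contact points, Merino, Neitzel and Tröltzsch [9, 10] prove the control error bound $Ch|\log h|^{1/2}$, and $Ch^2|\log h|$ under additional assumptions on the active set. Related rates in semi-infinite programming are due to Still [16]. Balancing the general bounds gives at most first order.

Our results are expressed by
$$r=\gamma^{-\frac1{d+2}},\qquad E(h,\gamma)=r^2+h\min(1,h/r)^\kappa,\qquad E(h,\infty)=h .$$
The paper proceeds as follows. In Section 2 we fix a ball $\mathcal Y\subset L^2(\Omega)$ around $\bar y_0$ and reduce the control error to the dipole moments of the discrete multiplier. In Section 3 we prove that for every ball $\mathcal B\subset\mathcal Y$, every sufficiently fine mesh and every $\gamma\in[1,\infty]$,
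$$\sup_{y_0\in\mathcal B}\|u-u_h^\gamma\|_U\ge c(\mathcal B)\,E(h,\gamma).$$
For meshes that are periodic in $D$ we prove the converse,
$$\sup_{y_0\in\mathcal Y}\|u-u_h^\gamma\|_U\le C\,E(h,\gamma),$$
with an extra factor $|\log h|$ in case (L) for $d=3$. Section 4 derives the best parameter rules.

The penalty spreads each Dirac mass over a region of radius $r$. Its centroid can then locate the contact point more accurately than the mesh size, an effect familiar from imaging. The limit of this accuracy is a question of discrepancy theory. Our lower bound follows the idea of Beck [1] and Montgomery [11] of averaging Fourier transforms over centers and radii. Here the finite element error also deforms the balls, and radii comparable to $h$ need a separate argument. The upper bound uses Fourier series as in Kendall [8] and difference quotients as in Nitsche and Schatz [12]. The reduction to finitely many constraints is standard [4].

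Assumption 1.1(a) excludes $B=\mathrm{id}$. The lower bound concerns the minimizer of (1.2) itself, with the mesh and $\gamma$ chosen independently of $y_0\in\mathcal B$.

## 2 Analysis of the regularized problem (1.2)

We put
$$\varepsilon_h=h^2|\log h|,\qquad R=r+h,\qquad \sigma=r^2+\varepsilon_h .$$
Closed balls in $\mathbb R^d$ are written $\mathbb B(x,s)$, and $\mathbb B_s=\mathbb B(0,s)$. The mesh size is always small. The positive constants $c,C$ do not depend on the mesh, on $\gamma$, or on $y_0\in\mathcal Y$.

We use the standard bounds
$$\|(S-S_h)w\|\le Ch^2\|w\|_U,\qquad \|(S-S_h)w\|_{L^\infty(\Omega)}\le Ch^{2-d/2}\|w\|_U \tag{2.1}$$
and the interior estimates of Schatz and Wahlbin [13, 14], which read as follows. Let $\Omega_0\Subset\Omega_1\Subset\Omega$ and $v\in W^{2,\infty}(\Omega_1)$. Let $v_h$ be a finite element function such that $v-v_h$ is $H^1$-orthogonal to all finite element functions supported in $\Omega_1$. Then
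$$\begin{aligned}\|v-v_h\|_{L^\infty(\Omega_0)}&\le C\big(\varepsilon_h\|v\|_{W^{2,\infty}(\Omega_1)}+\|v-v_h\|_{H^{-1}(\Omega_1)}\big),\\ \|\nabla(v-v_h)\|_{L^\infty(\Omega_0)}&\le C\big(h\|v\|_{W^{2,\infty}(\Omega_1)}+\|v-v_h\|_{H^{-1}(\Omega_1)}\big).\end{aligned}\tag{2.2}$$

By Assumption 1.1(a), each $x\in D$ has a unique $K(x)\in\overline{S(U)}\subset L^2(\Omega)$ with $(K(x),Sw)=Sw(x)$ for all $w$. The map $K$ has a locally Lipschitz derivative. Put $k(x)=S^*K(x)$. By (c) we can choose small disjoint open balls $D_j\Subset D$ centered at $\bar x_j$ such that
$$\Big\|\sum_j\big(c_jk(a_j)+k'(a_j)v_j\big)\Big\|_U\ge c\sum_j(|c_j|+|v_j|) \tag{2.3}$$
for all $a_j\in D_j$, $c_j\in\mathbb R$ and $v_j\in\mathbb R^d$.

By (b), after shrinking the $D_j$, there is a ball $\mathcal N\subset U$ around $\bar u$ with the following properties. For $w\in\mathcal N$, the function $Sw-b$ is uniformly concave on each $D_j$ and at most $-c$ outside $\bigcup_jD_j$. It attains its maximum $g_j(w)$ over $D_j$ at a point $a_j(w)$ in the concentric ball of half the radius. Both $g_j$ and $a_j$ are Lipschitz on $\mathcal N$.

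The solution $u$ is a Lipschitz function of $y_0$. For $y_0$ near $\bar y_0$ its optimality condition therefore reads
$$J'(u)+\sum_jm_jk(x_j)=0,\qquad x_j=a_j(u). \tag{2.4}$$
By (2.3), $m_j$ depends continuously on $y_0$. We fix an open ball $\mathcal Y$ around $\bar y_0$ on which $m_j\ge\bar m_j/2$ and $u$ stays in the ball concentric with $\mathcal N$ of half the radius. In particular $g_j(u)=0$.

For $y_0\in\mathcal Y$ and $\gamma<\infty$ write
$$z=Su_h^\gamma-b,\qquad z_h=S_hu_h^\gamma-I_hb,\qquad \lambda_h=\gamma z_h^+\nu_h .$$
The optimality condition of (1.2) is
$$J_h'(u_h^\gamma)+S_h^*\lambda_h=0. \tag{2.5}$$
Our first lemma combines the mass bound of [5] with the scaling argument of [7].

**Lemma 2.1.** *The controls $u_h^\gamma$ are uniformly bounded, and $u_h^\gamma\to u$ uniformly on $\mathcal Y$ as $h\to0$ and $\gamma\to\infty$. For $h\le h_0$ and $\gamma\ge\gamma_0$, put $a_j=a_j(u_h^\gamma)$ and $m_{j,h}=\lambda_h(D_j)$. Then $\{z_h\ge0\}\subset\bigcup_j\mathbb B(a_j,CR)$ and*
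$$c\le m_{j,h}\le C,\qquad cr^2-Ch^2\le z_h(a_j)\le CR^2. \tag{2.6}$$

*Proof.* A Slater point $\hat u$ satisfies $S_h\hat u-I_hb\le-c$. Comparison with $\hat u$ in (1.2) bounds $u_h^\gamma$. Testing (2.5) with $u_h^\gamma-\hat u$ gives $\lambda_h(\bar\Omega)\le C$, that is, $\int z_h^+d\nu_h\le C/\gamma$.

The functions $z$ are equicontinuous, $\|z-z_h\|_\infty\to0$, and $\nu_h(\mathbb B(x,s))\asymp s^d$ for $x\in\bar\Omega$ and $h\le s\le1$. Hence $\|z^+\|_\infty\to0$. From (2.1), (2.4), (2.5) and $Su\le b$ we obtain
$$\alpha\|u_h^\gamma-u\|_U^2\le\sum_jm_jz(x_j)-\int z\,d\lambda_h+o(1)\le o(1).$$
Thus eventually $u_h^\gamma\in\mathcal N$, and $z_h<0$ outside $\bigcup_jD_j$.

By (2.1) and (2.2),
$$|z_h-z|\le C\varepsilon_h,\qquad|\nabla(z_h-z)|\le Ch\quad\text{on }D_j. \tag{2.7}$$
Consequently, for $x\in D_j$,
$$-C|x-a_j|^2-Ch^2\le z_h(x)-z_h(a_j)\le-c|x-a_j|^2+Ch^2. \tag{2.8}$$
Integrating the left inequality over $\mathbb B(a_j,R)$ gives $\gamma R^d(z_h(a_j)-CR^2)\le C$. Hence $z_h(a_j)\le CR^2$, and the right inequality localizes $\{z_h\ge0\}$ as claimed.

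Now (2.4) and (2.5) give $\sum_j(m_{j,h}-m_j)k(x_j)=o(1)$, so $m_{j,h}\ge c$ by (2.3). It follows that $\max_{D_j}z_h\ge cr^{d+2}R^{-d}$, which is at least $cr^2-Ch^2$ after adjusting the constants. Together with (2.8), this completes (2.6). □

Next we relate the error to the dipole moments
$$v_j=\int_{D_j}(x-a_j)\,d\lambda_h .$$

**Theorem 2.2.** *For suitable $h_0,\gamma_0$ and all $y_0\in\mathcal Y$, $h\le h_0$, $\gamma_0\le\gamma<\infty$,*
$$r^2+\sum_j\big(|v_j|+|m_{j,h}-m_j|\big)\le C\big(\|u-u_h^\gamma\|_U+\varepsilon_h\big), \tag{2.9}$$
$$\|u-u_h^\gamma\|_U\le C\Big(\sigma+\sum_j|v_j|\Big). \tag{2.10}$$

*Proof.* Put $w=u_h^\gamma-u$. By (2.6) and (2.7),
$$cr^2-C\varepsilon_h\le g_j(u_h^\gamma)\le C\sigma .$$
Since $g_j$ is Lipschitz and $g_j(u)=0$, this bounds $r^2$ as in (2.9).

Replacing $S_h$ by $S$ in (2.5) causes an error $O(\varepsilon_h)$, by (2.1) and (2.2). Expanding $k$ to first order at $a_j$ causes an error $O(R^2)$. After subtracting (2.4) we find
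$$(S^*S+\alpha)w+\sum_jm_j\big(k(a_j)-k(x_j)\big)+\sum_j\big((m_{j,h}-m_j)k(a_j)+k'(a_j)v_j\big)=O(\sigma). \tag{2.11}$$
The first two terms are $O(\|w\|_U)$, so (2.3) yields the rest of (2.9).

The maximizing properties of $a_j$ and $x_j$ give $Sw(x_j)\le g_j(u_h^\gamma)\le Sw(a_j)$. The outer terms differ by $O(\|w\|_U^2)$. Therefore
$$(k(a_j)-k(x_j),w)_U\ge0,\qquad|(k(a_j),w)_U|\le C(\sigma+\|w\|_U^2).$$
Testing (2.11) with $w$ and using (2.9), we obtain
$$\alpha\|w\|_U^2\le C(\|w\|_U+\sigma)(\sigma+\|w\|_U^2)+C\Big(\sigma+\sum_j|v_j|\Big)\|w\|_U .$$
As $\|w\|_U$ and $\sigma$ are small, (2.10) follows. □

**Remark 2.3.** On a fixed mesh, $u_h^\gamma\to u_h^\infty$ as $\gamma\to\infty$ by the usual penalty argument. These controls are Lipschitz functions of the finite-dimensional quantity $S_h^*y_0$, uniformly in $\gamma$. The convergence is therefore uniform on $\mathcal Y$, and it suffices to prove the theorems below for finite $\gamma$.

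## 3 Finite element error analysis for (1.2)

Put
$$s_*=\frac{2(1+\kappa)}{2+\kappa}<2.$$
Distinguishing the cases $r\ge h^{s_*/2}$ and $r<h^{s_*/2}$, we find
$$E(h,\gamma)\ge h^{s_*}. \tag{3.1}$$
In particular $\varepsilon_h=o(E(h,\gamma))$ uniformly in $\gamma$.

### 3.1 Estimate of $\|u-u_h^\gamma\|_U$ from below

We begin with a model of the discrete state near a contact point, scaled to unit mesh size. Fix $C_0\ge1$. A *configuration* on $\mathbb B_\Lambda$, or on $\mathbb R^d$, consists of:

- a conforming triangulation covering this set, whose simplices have diameter at most $C_0$ and inradius at least $1/C_0$;
- a function $e$ on this set with Lipschitz constant at most $C_0$ and $e(0)=0$, such that $e(x)-|x|^2$ is affine on each simplex.

Let $\nu$ be the measure given by (E) or (L) for this triangulation. For $a\in\mathbb R^d$, the function
$$\ell_a(x)=e(x)-|x-a|^2$$
is piecewise affine. We define the mass and the dipole moment
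$$M(a,t)=\int(t+\ell_a)^+d\nu,\qquad V(a,t)=\int(t+\ell_a)^+(x-a)\,d\nu .$$

A bounded set meets a bounded number of simplices. Hence every sequence of configurations with $\Lambda\to\infty$ has a subsequence converging to a configuration on $\mathbb R^d$. Along it the vertices converge, $e$ converges locally uniformly, and $\nu$ converges vaguely.

The next two lemmas show that no triangulation makes $V$ uniformly small.

**Lemma 3.1.** *For a configuration on $\mathbb R^d$ and $0<m'<m''$, the function $V$ does not vanish identically on $\mathcal O=\{(a,t):m'<M(a,t)<m''\}$.*

*Proof.* Let $p_i$ be the vertices. Call $a$ generic if the numbers $\ell_a(p_i)$ are pairwise distinct. This excludes only countably many hyperplanes. For generic $a$,
$$M(a,t)=\sum_iP_i(a)\big((t+\ell_a(p_i))^+\big)^n, \tag{3.2}$$
and the sum is locally finite in $t$. In case (L) we have $n=1$ and $P_i=\nu(\{p_i\})$. In case (E), the Hermite-Genocchi formula for divided differences gives $n=d+1$ and
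$$P_i(a)=\frac1{d+1}\sum_{T\ni p_i}|T|\prod_{p_j\in T,\ j\ne i}\big(\ell_a(p_i)-\ell_a(p_j)\big)^{-1}.$$
In both cases $P_i$ is a rational function of $a$.

Suppose that $V=0$ on the open set $\mathcal O$. The function $\Phi(a,t)=\int((t+\ell_a)^+)^2d\nu$ satisfies $\nabla_a\Phi=4V$ and $\partial_t\Phi=2M$. So $M$ is locally independent of $a$ in $\mathcal O$.

Fix a generic $a_0$ and an open interval $\mathcal I$ such that $\{a_0\}\times\mathcal I\subset\mathcal O$ and $M(a_0,\cdot)$ is a polynomial on $\mathcal I$. For $t\in\mathcal I$, the set $\{a:M(a,t)=M(a_0,t)\}$ is open and closed. Thus $M(a,\cdot)$ is a polynomial on $\mathcal I$ for every $a$.

Let $p_i$ be the vertex at which $\ell_{a_0}$ is maximal. Then $P_i(a_0)>0$, so $P_i\ne0$ almost everywhere. Since $M(a_0,\cdot)>0$ on $\mathcal I$, we have $-\ell_{a_0}(p_i)\le\inf\mathcal I$. On the other hand, $-\ell_a(p_i)\to\infty$ as $|a|\to\infty$. The open set $\{a:-\ell_a(p_i)\in\mathcal I\}$ is therefore nonempty and contains a generic $a$ with $P_i(a)\neq0$. By (3.2), $\partial_t^nM(a,\cdot)$ has a jump in $\mathcal I$, a contradiction. □

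**Lemma 3.2.** *Let $\mathcal I\subset(0,1)$ be a compact interval of positive length. There are $c,\rho_0>0$, depending only on $\mathcal I$, $C_0$ and $d$, such that every configuration on $\mathbb B_{7\rho}$ with $\rho\ge\rho_0$ satisfies*
$$\mathcal V:=\sup\{|V(a,t)|:\ |a|\le4\rho,\ t\in\rho^2\mathcal I\}\ \ge\ c\,\rho^{\,d+2-\kappa}.$$

*Proof.* Fix a nonzero $\phi\in C_c^\infty(\operatorname{int}\mathcal I)$ with $\phi\ge0$. Define the even Schwartz function
$$\Psi(\xi)=\int\phi(|\eta|^2)e^{i\xi\cdot\eta}\,d\eta .$$
For $\mu>0$ put
$$G(x',\mu)=\begin{cases}\frac12\int\Psi(\mu(x-x'))\,\nabla e(x)\,dx&\text{in case (E)},\\[2pt] i\int(\nabla\Psi)(\mu(x-x'))\,d\nu(x)&\text{in case (L)}.\end{cases}$$
We show that $G$ is not small and that it can be recovered from $V$.

*Step 1.* There is $n\in\mathbb N$ such that, for all configurations with $\rho\ge n$ and all $x_0\in\mathbb B_\rho$,
$$\int_{1/n}^n\int_{\mathbb B(x_0,1)}|G|^2\,dx'\,d\mu\ge\frac1n. \tag{3.3}$$
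Otherwise take a counterexample for each $n$, translate $x_0$ to the origin and subtract $e(x_0)$. A subsequence converges to a configuration on $\mathbb R^d$, and $G$ converges pointwise because $\Psi$ decays rapidly. By Fatou's lemma, the limit satisfies $G=0$ on $\mathbb B_1\times(0,\infty)$.

Now $G(\cdot,\mu)$ is a nonzero multiple of $\Psi(\mu\,\cdot)*\nabla f$, where $f=e$ in case (E) and $f=\nu$ in case (L). Its Fourier transform has compact support, so it is analytic and vanishes everywhere. Hence $\phi(|\xi|^2/\mu^2)\widehat{\nabla f}=0$ for all $\mu>0$. Thus $\widehat{\nabla f}$ is supported at the origin, and $f$ is a polynomial.

This is impossible for the nonzero atomic measure $\nu$. It is also impossible for $e$, which is Lipschitz and has Hessian $2\,\mathrm{Id}$ on each simplex. This proves (3.3). From now on $n$ is fixed.

*Step 2.* Let $|a|\le4\rho$ and $t\in\rho^2\mathcal I$. Since $|e|\le7C_0\rho$, the function $(t+\ell_a)^+$ is supported in $\mathbb B(a,2\rho)$ for large $\rho$. In case (E), the identity $\int(t+\ell_a)^+\nabla\ell_a\,dx=0$ gives
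$$V(a,t)=\tfrac12\int(t+\ell_a)^+\nabla e\,dx .$$
For $\mu\in[1/n,n]$ put
$$\tau=\frac\mu{2\rho},\qquad\psi(t)=\phi(t/\rho^2)\exp(-i\tau t),\qquad W(a,\mu)=\int V(a,t)\psi''(t)\,dt .$$
Because $\int(t-s)^+\psi''(t)\,dt=\psi(s)$,
$$W=\tfrac12\int\psi(-\ell_a)\nabla e\,dx\ \text{ in case (E)},\qquad W=\int\psi(-\ell_a)(x-a)\,d\nu\ \text{ in case (L)}.$$
Choose a smooth cutoff $\chi$ supported in $\mathbb B_4$ with $\chi=1$ on $\mathbb B_3$. For $x'\in\mathbb B_\rho$ define
$$Z(x',\mu)=\rho^{-d}\int\chi(a/\rho)\,W(a,\mu)\exp\big(i\tau(|x'-a|^2-e(x'))\big)\,da .$$
Insert the formula for $W$ and substitute $a=x'+\rho\eta$, $x=x'+s$. The phase becomes
$$\mu\,s\cdot\eta+\tau\big(e(x)-e(x')-|s|^2\big),$$
and the amplitude becomes
$$\chi(x'/\rho+\eta)\,\phi\big(|\eta-s/\rho|^2-e(x)/\rho^2\big).$$

As a function of $\eta$, the amplitude is supported in $\mathbb B_5$ and differs from $\phi(|\eta|^2)$ by $O((1+|s|)/\rho)$ in $C^{d+2}$. Integration by parts shows that its integral against $\exp(i\mu s\cdot\eta)$ is
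$$\Psi(\mu s)+O\big(\rho^{-1}(1+|s|)^{-d-1}\big).$$
The second term of the phase does not depend on $\eta$ and is $O((1+|s|)^2/\rho)$.

In case (L) there is the additional factor $x-a=-\rho(\eta-s/\rho)$. After division by $\rho$, the same argument gives $i\nabla\Psi$ in place of $\Psi$. Put $\iota=\frac{d+3}2-\kappa$, which is $0$ in case (E) and $1$ in case (L). Integration in $x$ yields in both cases
$$\rho^{-\iota}Z=G+O(1/\rho)\quad\text{uniformly on }\mathbb B_\rho\times[1/n,n].$$
Summing (3.3) over disjoint unit balls, we obtain for large $\rho$
$$\int_{1/n}^n\int_{\mathbb B_\rho}|Z|^2\,dx'\,d\mu\ge c\rho^{d+2\iota}. \tag{3.4}$$

*Step 3.* Convolution with $\exp(i\tau|\cdot|^2)$ multiplies $L^2$-norms by $(\pi/\tau)^{d/2}$. Hence
$$\int_{\mathbb B_\rho}|Z|^2dx'\le C\rho^{-d}\int_{\mathbb B_{4\rho}}|W|^2da .$$
Moreover, $\psi''(t)\exp(i\tau t)$ is a combination of $\phi$, $\phi'$ and $\phi''$ at $t/\rho^2$, with coefficients $O(\rho^{-2})$ that do not depend on $t$. Plancherel's theorem in $t$ and $d\mu=2\rho\,d\tau$ give
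$$\int_{1/n}^n|W|^2d\mu\le C\rho^{-3}\int_{\rho^2\mathcal I}|V|^2dt\le C\rho^{-1}\mathcal V^2 .$$
The left side of (3.4) is therefore at most $C\rho^{-1}\mathcal V^2$. Since $\frac{d+1}2+\iota=d+2-\kappa$, the lemma follows. □

To apply these lemmas, we move one contact point and its mass by changing the desired state.

**Lemma 3.3.** *Let $y_0^*\in\mathcal Y$ have solution $u^*$, contact points $x_j^*$ and masses $m_j^*$. For every $(p,m)$ near $(x_1^*,m_1^*)$ there is $y_0\in\mathcal Y$ with $x_1=p$, $m_1=m$ and*
$$\|u-u^*\|_U\le C|p-x_1^*|,\qquad\|y_0-y_0^*\|\le C(|p-x_1^*|+|m-m_1^*|).$$

*Proof.* We seek $u=u^*+S^*f$, where $f$ is a linear combination of $K$ and its first derivatives at $p,x_2^*,\dots,x_N^*$. We require that $Su-b$ and its gradient vanish at these points. This is a linear system with right side $O(|p-x_1^*|)$, and its Gram matrix is uniformly invertible by (2.3). Thus $\|f\|\le C|p-x_1^*|$.

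Then $u\in\mathcal N$, and $u$ is feasible by concavity. For
$$y_0=y_0^*+SS^*f+\alpha f+mK(p)-m_1^*K(x_1^*),$$
equation (2.4) for $u^*$ gives $J'(u)+mk(p)+\sum_{j\ge2}m_j^*k(x_j^*)=0$. Hence $u$ is optimal for $y_0$. □

We can now prove the main result.

**Theorem 3.4.** *Let Assumption 1.1 hold and let $\mathcal B\subset\mathcal Y$ be a ball. There are $c(\mathcal B),h_1(\mathcal B)>0$ such that, in both cases (E) and (L), every mesh with $h\le h_1(\mathcal B)$ and every $\gamma\in[1,\infty]$ satisfy*
$$\sup_{y_0\in\mathcal B}\|u-u_h^\gamma\|_U\ge c(\mathcal B)\,E(h,\gamma).$$

*Proof.* Otherwise there is a sequence of meshes and finite parameters with $h\to0$ along which the supremum is $o(E)$. In particular $\|z_h^+\|_\infty\to0$. If $\gamma$ were bounded along a subsequence, then $\lambda_h\to0$ and $J'(u)=0$, contrary to (2.3) and (2.4). So $\gamma\to\infty$.

Put $\rho=r/h$ and $F=h(1+\rho)^{-\kappa}$. By (2.9) and (3.1) we have $r^2=o(E)$. Hence $E\asymp F$ and
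$$R^2+\varepsilon_h=o(F),\qquad F\le h.$$
Since $|a_1-x_1|\le C\|u-u_h^\gamma\|_U$, estimate (2.9) also gives, uniformly on $\mathcal B$,
$$\|u-u_h^\gamma\|_U+|m_{1,h}-m_1|+\Big|\int_{D_1}(x-x_1)\,d\lambda_h\Big|=o(F). \tag{3.5}$$

*Rescaling.* Let $y_0^*$ be the center of $\mathcal B$, and place the origin at $x_1^*$. Let $-Q$ be the quadratic Taylor polynomial of $Su^*-b$ at $0$, and choose a matrix $L$ with $Q(Lx)=|x|^2$. Put $z_h^*=S_hu^*-I_hb$ and
$$e(x)=h^{-2}\big(z_h^*(hLx)-z_h^*(0)\big)+|x|^2 .$$
By (2.2), $|\nabla(z_h^*+Q)(x)|\le C(h+|x|^2)$ on $D_1$. So $e$ and the rescaled mesh form a configuration on $\mathbb B_{h^{-1/2}}$, with $C_0$ independent of $h$. Note that $1+\rho=o(h^{-1/2})$, because $R^2=o(h)$.

Fix a small compact interval $\mathcal M$ around $m_1^*$. For $m\in\mathcal M$ and $|a|=O(1+\rho)$, Lemma 3.3 provides $y_0\in\mathcal B$ with $x_1=p:=hLa$, $m_1=m$ and $\|u-u^*\|_U=O(R)$. The following estimates are uniform over such $(a,m)$.

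On any ball of radius $O(R)$ about the origin, (2.2) gives
$$z_h-z_h^*=S_h(u_h^\gamma-u^*)=S(u-u^*)+S(u_h^\gamma-u)+O(R\varepsilon_h).$$
The gradient of $S(u_h^\gamma-u)$ is $o(F)$. The Hessian of $S(u-u^*)$ is $O(R)$, and its gradient at $p$ equals $-\nabla(Su^*-b)(p)=\nabla Q(p)+O(R^2)$. Thus
$$z_h(x)-z_h^*(x)=\text{const}+\nabla Q(p)\cdot x+o(RF).$$
For $\hat z(x)=h^{-2}z_h(hLx)$ this means that
$$\hat z=t'+\ell_a+o\big((1+\rho)^{1-\kappa}\big) \tag{3.6}$$
with a constant $t'$, on any ball of radius $O(1+\rho)$ about the origin.

In the new coordinates, $\lambda_h|_{D_1}$ becomes $\hat\lambda=|\det L|\,\rho^{-d-2}\hat z^+\nu$. By Lemma 2.1, $\hat z<0$ on the rescaled $D_1$ outside $\mathbb B(a,C(1+\rho))$. By (3.5),
$$\int d\hat\lambda=m+o(F),\qquad\int(x-a)\,d\hat\lambda=o\big((1+\rho)^{-\kappa}\big). \tag{3.7}$$

We pass to a subsequence along which $\rho\to\rho_\infty\in[0,\infty]$ and the configurations converge. If $\rho_\infty<\infty$ and $(a,m)$ is fixed, then $t'$ is bounded by (2.6). Along a further subsequence, $\hat z\to t+\ell_a$ locally uniformly, where $\ell_a$ belongs to the limit configuration.

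*Case $\rho_\infty=0$.* Choose $a$ generic for the limit configuration and different from all its vertices. Then $\ell_a$ has a unique maximizer, which is a vertex $p_i\ne a$. Since $\int\hat z^+d\nu\to0$ and $\ell_a$ is piecewise affine, we have $t+\ell_a\le0$ everywhere. The supports of $\hat\lambda$ are nonempty and lie in $\{\hat z\ge0\}$, so they shrink to $p_i$. Now (3.7) gives $m(p_i-a)=0$, a contradiction.

*Case $0<\rho_\infty<\infty$.* Pass to the limit in (3.7). For each $a\in\mathbb R^d$ and $m\in\mathcal M$ we obtain a $t$ with
$$|\det L|\,\rho_\infty^{-d-2}M(a,t)=m,\qquad V(a,t)=0 .$$
As $M(a,\cdot)$ is strictly increasing where it is positive, this contradicts Lemma 3.1.

*Case $\rho_\infty=\infty$.* Here we use the configurations of the sequence itself. For $|a|=O(\rho)$ and $t\asymp\rho^2$ we have $e=O(\rho)$ on the relevant ball, whence
$$M(a,t)=c_dt^{1+d/2}+O(\rho^{d+1}),\qquad c_d=\int(1-|x|^2)^+dx .$$
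So there are a constant $\Lambda$ and a compact interval $\mathcal I\subset(0,1)$ of positive length such that eventually
$$m:=|\det L|\,\rho^{-d-2}M(a,t)\in\mathcal M\quad\text{for all }|a|\le4\Lambda\rho,\ t\in(\Lambda\rho)^2\mathcal I .$$
For each such $(a,t)$, take the datum belonging to $(a,m)$.

If two functions $f_1,f_2$ differ on a set $X$ by a constant up to an error $\eta$, then one of $\pm(f_1^+-f_2^+)$ is at least $-\eta$ throughout $X$. Therefore
$$\int_X|f_1^+-f_2^+|\,d\nu\le\Big|\int_X(f_1^+-f_2^+)\,d\nu\Big|+2\eta\,\nu(X).$$
We apply this to $\hat z$ and $t+\ell_a$ on a ball $X$ of radius $O(\rho)$ containing the supports of both positive parts. By (3.6), (3.7) and $h\rho\le1$,
$$\int_X|\hat z^+-(t+\ell_a)^+|\,d\nu=o(F\rho^{d+2})+o(\rho^{d+1-\kappa})=o(\rho^{d+1-\kappa}).$$
The second relation in (3.7) now gives $V(a,t)=o(\rho^{d+2-\kappa})$, uniformly in $(a,t)$. This contradicts Lemma 3.2 with $\Lambda\rho$ in place of $\rho$. □

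### 3.2 Estimate of $\|u-u_h^\gamma\|_U$ from above

Fix a triangulation $\hat{\mathcal T}$ of $\mathbb R^d$ that is invariant under a lattice $\Gamma$. A family of meshes is *locally periodic* if the elements meeting $D$ belong to a translate of $h\hat{\mathcal T}$. The usual uniform triangulations of a square or a cube are examples.

**Theorem 3.5.** *Let Assumption 1.1 hold and let the meshes be locally periodic. Then for small $h$, all $\gamma\in[1,\infty]$ and all $y_0\in\mathcal Y$,*
$$\|u-u_h^\gamma\|_U\le C\,E(h,\gamma),$$
*except that in case (L) with $d=3$ the constant $C$ is replaced by $C|\log h|$.*

*Proof.* For $\gamma\le\gamma_0$ the claim follows from the boundedness of the controls. For $\gamma\ge\gamma_0$ it suffices, by (2.10) and (3.1), to estimate $v_j$. Put $\rho=r/h$. For bounded $\rho$, Lemma 2.1 gives $|v_j|\le Ch\le CE$. We may thus assume that $\rho$ is large, so that $z_h(a_j)\asymp r^2$ by (2.6).

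Let $\beta$ belong to a fixed basis of $\Gamma$, and put $\partial v=h^{-1}(v(\cdot+h\beta)-v)$. Choose $D_j\Subset\Omega_1\Subset D$. By periodicity, $\partial S_hu_h^\gamma$ is a finite element function on $\Omega_1$, and $\partial(S-S_h)u_h^\gamma$ has the orthogonality required in (2.2). Furthermore,
$$\|\partial Su_h^\gamma\|_{W^{2,\infty}(\Omega_1)}\le C,\qquad\|\partial(S-S_h)u_h^\gamma\|_{H^{-1}(\Omega_1)}\le C\|(S-S_h)u_h^\gamma\|\le Ch^2 .$$
Also $\partial(I_hb-b)=I_h\partial b-\partial b=O(h^2)$. Hence (2.2) gives
$$|\partial(z_h-z)|\le C\varepsilon_h\quad\text{on }D_j. \tag{3.8}$$

Restrict $(z_h-z)-(z_h-z)(a_j)$ to a period cell containing $a_j$, and let $\zeta_h$ be its $h\Gamma$-periodic extension. By (2.7), $|\zeta_h|\le Ch^2$. Any point at distance $O(r)$ from $a_j$ is reached from this cell by $O(\rho)$ lattice steps. So (3.8) and Taylor's formula give, at such points,
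$$z_h(x)=z_h(a_j)-Q(x-a_j)+\zeta_h(x)+O(r\sigma),$$
where $Q(x)=-\frac12x^\top\nabla^2z(a_j)x$.

The positive parts of $z_h$ and of the right side without the remainder are supported within distance $O(r)$ of $a_j$. Dropping the remainder therefore changes $v_j$ by $O(\gamma\,r\sigma\,r^{d+1})=O(\sigma)$. Choose $L$ with $Q(Lx)=|x|^2$ and substitute $a_j+hLx$ for $x$. This gives
$$|v_j|\le Ch\rho^{-d-2}\Big|\int(t-|x|^2+\zeta(x))^+x\,d\nu\Big|+C\sigma,\qquad t\asymp\rho^2 .$$
Here $\zeta$ is bounded, and $\zeta$ and $\nu$ are periodic under $L^{-1}\Gamma$. These lattices stay in a compact family. By Lemma A.1, the integral is $O(\rho^{d+2-\kappa})$, with an extra factor $\log\rho\le|\log h|$ in case (L) for $d=3$. This proves the theorem. □

## 4 Parameter selection and an example

The two terms of $E$ are monotone in $\gamma$ in opposite directions. We have $E(h,\gamma)\asymp h^{s_*}$ if and only if
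$$\gamma\asymp h^{-\theta_*},\qquad\theta_*=\frac{(d+2)(1+\kappa)}{2+\kappa}.$$
By Theorem 3.4 and (3.1), no choice of quasi-uniform meshes and parameters has error $o(h^{s_*})$ uniformly on a ball in $\mathcal Y$. By Theorem 3.5, locally periodic meshes achieve the following.

| $d$ | Penalty term | Parameter $\gamma$ | Best order $s_*$ | Error bound |
|---|---|---|---|---|
| 2 | exact | $h^{-28/9}$ | $14/9$ | $Ch^{14/9}$ |
| 3 | exact | $h^{-4}$ | $8/5$ | $Ch^{8/5}$ |
| 2 | lumped | $h^{-20/7}$ | $10/7$ | $Ch^{10/7}$ |
| 3 | lumped | $h^{-15/4}$ | $3/2$ | $Ch^{3/2}\lvert\log h\rvert$ |

The lower bound also applies to typical fixed data. Given sequences $h_n\to0$ and $\gamma_n$, define the *order* at $y_0$ as the supremum of all $s$ with $\|u-u_{h_n}^{\gamma_n}\|_U=O(h_n^s)$.

**Corollary 4.1.** *Let Assumption 1.1 hold. Fix meshes with $h_n\to0$ and parameters $\gamma_n\in[1,\infty]$. For all $y_0\in\mathcal Y$ outside a meagre set, the order is at most $s_*$. If the meshes are locally periodic and $\gamma_n=h_n^{-\theta}$ with $0<\theta\le\infty$, then outside a meagre set the order equals*
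$$\min\Big\{\frac{2\theta}{d+2},\ 1+\kappa\Big(1-\frac\theta{d+2}\Big)^+\Big\}. \tag{4.1}$$

*Proof.* For $l\in\mathbb N$, consider the set of $y_0\in\mathcal Y$ with
$$\|u-u_{h_n}^{\gamma_n}\|_U\le l\,E(h_n,\gamma_n)/|\log h_n|\quad\text{for all }n\ge l .$$
It is closed in $\mathcal Y$, and it has empty interior by Theorem 3.4. Outside the union of these sets, the error is not $O(E/|\log h_n|)$. The assertions now follow from (3.1) and Theorem 3.5, since (4.1) is the exponent of $h$ in $E(h,h^{-\theta})$. □

For $d=2$, the rule $\gamma=h^{-2}$, derived in [5] for a different example, gives order one in (4.1). So does the rule $\gamma=h^{-4}$, which balances the bound of [7] against $h$. Every exponent strictly between $2$ and $4$ gives a higher order.

**Example.** Let $\mathbb B_{1/2}\subset\Omega$, $U=L^2(\Omega\setminus\mathbb B_{1/2})$ and $b\equiv-d$, and let $B$ be the extension by zero. Then Assumption 1.1(a) holds with $D=\{|x|<1/4\}$.

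Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B_{1/2}$. With $x^{(i)}$ denoting the coordinates of $x$, put
$$v(x)=\sum_{i=1}^d\cosh x^{(i)},\qquad\bar y=-\chi v-(1-\chi)(d+1),\qquad\bar u=A\bar y .$$
Since $Av=0$, the function $\bar u$ vanishes on $\mathbb B_{1/2}$, and $\bar y=S\bar u$. We have $\bar y\le b$, with equality only at the origin, where the Hessian is $-\mathrm{Id}$. The functions $\chi v$ and $\chi\sinh x^{(i)}$ lie in $S(U)$, which gives (c).

Choose a smooth radial $\eta$ supported in $\mathbb B_{1/4}$ with $\int\eta v=d$. The mean value property for $A$ gives $\int\eta\,Sw=Sw(0)$ for all $w\in U$. Moreover $S^*A\bar u=\bar u$, because $\bar u$ is smooth and constant near $\partial\Omega$. For the smooth datum
$$\bar y_0=\bar y+\alpha A\bar u+\eta$$
we thus obtain $J'(\bar u)+k(0)=0$. Hence $\bar u$ is optimal with multiplier $\delta_0$, and Assumption 1.1 holds.

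## Conclusions

Under Assumption 1.1, the worst error of (1.2) over a ball of desired states is bounded below by a multiple of $E(h,\gamma)$ on every sufficiently fine quasi-uniform mesh. Locally periodic meshes attain this bound, up to a logarithm in the lumped three-dimensional case. On such meshes the error does not level off at its smallest value as $\gamma$ grows: it reaches order $s_*>1$ and then returns to first order. Lumping the penalty term is harmless at first order but lowers $s_*$. Controls acting in $L^2$ near the contact set, and meshes or parameters adapted to the datum, are not covered by these results.

## A Lattice sums

**Lemma A.1.** *Let $d\in\{2,3\}$, and let $\Gamma$ range over a compact family of lattices. Let the Borel function $\zeta$ and the nonnegative measure $\nu$ be $\Gamma$-periodic, with $\sup|\zeta|$ and the mass of $\nu$ per cell bounded by $C_0$. Then, for large $\rho$,*
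$$\Big|\int(\rho^2-|x|^2+\zeta)^+x\,d\nu\Big|\le C\rho^{\frac{d+3}2}(\log\rho)^{d-2}.$$
*If $\nu$ is Lebesgue measure, the bound improves to $C\rho^{\frac{d+1}2}$.*

*Proof.* For $l=0,1$ let $f_{l,\rho}(x)=x(\rho^2-|x|^2)^l\,\mathbf 1_{\mathbb B_\rho}(x)$. The Fourier transform of $(1-|x|^2)^l\mathbf 1_{\mathbb B_1}$ is a multiple of $|\xi|^{-d/2-l}J_{d/2+l}(|\xi|)$, where $J$ now denotes the Bessel function [15, Chapter IV]. Differentiation and the decay of Bessel functions give
$$\hat f_{l,\rho}(0)=0,\qquad|\hat f_{l,\rho}(\xi)|\le C(\rho/|\xi|)^{\frac{d+1}2+l}. \tag{A.1}$$
Let $\Gamma^*$ be the dual lattice, scaled by $2\pi$.

For general $\nu$, the integral equals the $\nu$-integral over one cell of $\sum_{\beta\in\Gamma}f_{1,\rho'}(x+\beta)$, where $\rho'^2=\rho^2+\zeta(x)$. The function $f_{1,\rho'}$ has Lipschitz constant $O(\rho^2)$. Mollifying it at scale $\rho^{-d}$ therefore changes the sum by $O(\rho^2)$. By Poisson summation and (A.1), the mollified sum is at most
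$$C\rho^{\frac{d+3}2}\sum_{\xi\in\Gamma^*\setminus\{0\}}|\xi|^{-\frac{d+3}2}(1+\rho^{-d}|\xi|)^{-1}\le C\rho^{\frac{d+3}2}(\log\rho)^{d-2}.$$

For Lebesgue measure, we absorb the mean of $\zeta$ into $\rho^2$ and put $q=\rho^2-|x|^2$. The difference $(q+\zeta)^+-q^+-\zeta\mathbf 1_{\mathbb B_\rho}$ is bounded, and it is supported in a shell of volume $O(\rho^{d-2})$. It contributes $O(\rho^{d-1})$ to the integral, and $d-1\le\frac{d+1}2$. The term $q^+$ contributes zero by symmetry. Finally, let $\zeta_\xi$ be the Fourier coefficients of $\zeta$. By (A.1), the Cauchy-Schwarz inequality and Parseval's identity,
$$\Big|\int\zeta f_{0,\rho}\,dx\Big|\le C\rho^{\frac{d+1}2}\sum_{\xi\in\Gamma^*\setminus\{0\}}|\zeta_\xi|\,|\xi|^{-\frac{d+1}2}\le C\rho^{\frac{d+1}2}.\qquad\square$$
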